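\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}

\title{Minimax Rates and Constants for Vector-Valued Kernel Regression\\ with Square-Integrable Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
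\maketitle

\begin{abstract}
Park and Muandet bounded the error of vector-valued kernel ridge regression over all distributions whose output has second moment at most $M$ and whose regression function has squared RKHS norm at most $C$. We ask how the best possible error over this class depends on the kernel. For every bounded operator-valued kernel it equals $\sqrt{vMC/n}$ up to universal constants, where $v$ is the largest posterior variance left by a \emph{single} observation with noise variance $M/(nC)$. The rate is attained by an estimator weighted through an operator harmonic mean. Ridge regression attains it when the output space is finite-dimensional, and can miss it by a power of $n$ otherwise. For constants the situation is reversed: with a Gaussian or Mat\'ern kernel times the identity, ridge regression is asymptotically exactly minimax if and only if the input space is unbounded or the output space is infinite-dimensional.
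\end{abstract}

\section{Introduction}

Park and Muandet \cite{PM} study ridge regression in a vector-valued reproducing kernel Hilbert space (RKHS) with a bounded kernel $K$, allowing non-compact input spaces and infinite-dimensional outputs. Their Theorem 3.5 holds uniformly over the class $\cP(M,C)$ of distributions with $\E\|Y\|^2\le M$ and $\|f^*\|_\cH^2\le C$. Its stated rate is $n^{-1/4}$, and optimising the bound gives $n^{-1/3}$. The best general rate we know of under such assumptions is $n^{-1/2}$, obtained by a leave-one-out argument for real outputs \cite{Zhang} and by stochastic gradient descent for operator-valued Mercer kernels \cite{YS}. Faster rates with matching lower bounds are known for trace-class kernels \cite{CDV} and for scalar kernels times the identity \cite{Li,Meunier}. These assume eigenvalue decay and bound the noise conditionally on every input, and the class $\cP(M,C)$ does neither.

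We ask which property of a given kernel decides the difficulty of this class. The answer involves only two input points at a time. Let
\begin{equation}\label{Ev}
v(\lambda)=\sup_{x,x'}\left\|K(x,x)-K(x,x')\left(K(x',x')+\lambda\right)^{-1}K(x',x)\right\|,\qquad \mu=\frac{M}{nC}.
\end{equation}
Theorem \ref{Tminimax} shows that the minimax risk is $\sqrt{v(\mu)MC/n}$, up to constants that do not depend on the kernel. Theorem \ref{Tridge} shows that optimally tuned ridge regression obeys the same formula with $\mu$ replaced by the solution of $\lambda^2=\mu v(\lambda)$. Every minimax exponent between $1/2$ and $1$ occurs, and the two formulas can disagree: for a kernel given by the heat semigroup they give $n^{-3/4}$ and $n^{-2/3}$. The main step is an operator inequality of Kantorovich type that needs only pairwise comparisons between the operators (Lemma \ref{Lharmonic}).

The commonly used kernels have $v(0+)>0$. In that case we find the exact constant of ridge regression, and Theorem \ref{Tsharp} determines, for translation-invariant kernels vanishing at infinity, when it is also the minimax constant.

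\section{Notations, Background and Problem Set-Up}

Let $\cX$ be a measurable space with measurable singletons, and $\cY$ a real separable Hilbert space. Fix an RKHS $\cH\ne\{0\}$ of functions $\cX\to\cY$ \cite{CDT}, and write
\[S_xf=f(x),\qquad K(x,x')=S_xS_{x'}^*,\qquad A_x=S_x^*S_x.\]
We identify scalars with multiples of the identity, write $\preceq$ for the order on self-adjoint operators, and drop subscripts on norms when the space is clear.

\begin{assumption}\label{Akernel}
$\cH$ is separable, its elements are measurable, and $B:=\sup_x\|K(x,x)\|<\infty$.
\end{assumption}

By separability, the operators that we build from the $S_x$ by adjoints, sums, products and continuous functional calculus are strongly measurable in the inputs. We do not assume that $\cH$ is dense in any $L^2$ space.

Fix $M,C>0$. The class $\cP(M,C)$ consists of all laws $P$ of a pair $(X,Y)$ such that $\E\|Y\|^2\le M$ and $\E[Y\mid X]=f^*(X)$ for some $f^*\in\cH$ with $\|f^*\|_\cH^2\le C$. The marginal $P_X$ is arbitrary and unknown. The noise $\varepsilon=Y-f^*(X)$ satisfies $\E\|\varepsilon\|^2\le M$. An estimator $\hat f$ maps $n$ i.i.d.\ pairs measurably to a function $\cX\to\cY$, which need not lie in $\cH$. With $\|\cdot\|_2$ the norm of $L^2(\cX,P_X;\cY)$, its expected excess risk and the minimax risk are
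\[\cE_P(\hat f)=\E\|\hat f-f^*\|_2^2,\qquad \cM_n=\inf_{\hat f}\sup_{P\in\cP(M,C)}\cE_P(\hat f).\]
The zero estimator has risk at most $\min\{M,BC\}$. We consider the sample sizes for which $\sqrt{BMC/n}$ does not exceed this trivial bound.

\begin{assumption}\label{An}
$n\ge\max\{BC/M,\,M/(BC)\}$. In particular, $\mu=M/(nC)\le B$.
\end{assumption}

Both assumptions are in force throughout. In asymptotic statements, $K$, $M$ and $C$ are fixed.

\subsection{The Variance Left by One Observation}

For a scalar kernel, the expression inside the norm in \eqref{Ev} is the posterior variance at $x$ of a Gaussian process observed once, at $x'$, with noise variance $\lambda$.

\begin{definition}
For $\lambda>0$, let $\Gamma(\lambda)=v(\lambda)/\lambda$ and $\beta=\inf_{\lambda>0}v(\lambda)$. For a positive operator $T$, let $\Psi_\lambda(T)=\lambda T(T+\lambda)^{-2}$, so that $0\preceq\Psi_\lambda(T)\preceq1/4$.
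\end{definition}

\begin{lemma}\label{Lv}
\begin{enumerate}[(i)]
\item $\Gamma(\lambda)$ is the smallest constant such that
\[\|f(x)\|^2\le\Gamma(\lambda)\left(\|f(x')\|^2+\lambda\|f\|_\cH^2\right)\qquad\text{for all }f\in\cH\text{ and }x,x'\in\cX.\]
\item $v$ is non-decreasing, $\Gamma$ is non-increasing, both are continuous, and $\frac{B}{B+\lambda}\le\Gamma(\lambda)\le\frac B\lambda$.
\item Suppose $T\succeq\int A_{x'}\,d\nu(x')$ for a probability measure $\nu$. Then for all $x\in\cX$ and $\lambda,\eta>0$,
\[A_x\preceq\Gamma(\lambda)(T+\lambda),\qquad \|S_x(T+\lambda)^{-1}S_x^*\|\le\Gamma(\lambda),\qquad \|S_x\Psi_\lambda(T)S_x^*\|\le v(\eta)\left(\frac14+\frac\lambda\eta\right).\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a positive invertible operator $G$, we have
\begin{equation}\label{Eequiv}
\|S_xG^{-1}S_x^*\|\le c\quad\Longleftrightarrow\quad A_x\preceq cG,
\end{equation}
since both sides say that $\|S_xG^{-1/2}\|^2\le c$.
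\begin{enumerate}[(i)]
\item Since $1-S_{x'}^*(S_{x'}S_{x'}^*+\lambda)^{-1}S_{x'}=\lambda(A_{x'}+\lambda)^{-1}$, the operator in \eqref{Ev} is $\lambda S_x(A_{x'}+\lambda)^{-1}S_x^*$. Apply \eqref{Eequiv}.
\item Both monotonicity statements follow from (i). They give $v(\lambda)\le v(\eta)\le(\eta/\lambda)v(\lambda)$ for $\lambda\le\eta$, and hence continuity. For the lower bound take $x=x'$ in (i), and for the upper bound use $\|f(x)\|^2\le B\|f\|_\cH^2$.
\item Integrating (i) over $x'$ gives the first claim, and \eqref{Eequiv} the second. For the third, use
\[\frac{\lambda t}{(t+\lambda)^2}\le\frac{\lambda+\eta/4}{t+\eta}\qquad(t\ge0)\]
and the second claim with $\eta$ in place of $\lambda$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Regularised Least-Squares Regression}

With $T_n=\frac1n\sum_{i=1}^nA_{X_i}$, the ridge estimator and its worst-case risks are
\[\hat f_{n,\lambda}=(T_n+\lambda)^{-1}\frac1n\sum_{i=1}^nS_{X_i}^*Y_i,\qquad \cR_n(\lambda)=\sup_{P\in\cP(M,C)}\cE_P(\hat f_{n,\lambda}),\qquad \cR_n=\inf_{\lambda>0}\cR_n(\lambda).\]
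Thus $\lambda$ may depend on $n$, $K$, $M$ and $C$, but not on the data.

For the upper bounds we treat the test point as one more sample point. Put $N=n+1$, take $N$ i.i.d.\ pairs, and write $\|f\|_N^2=\frac1N\sum_{i=1}^N\|f(X_i)\|^2$. For an estimator $\hat f$, let $\hat f^{(i)}$ be its output on the $n$ pairs other than the $i$-th. Then $\cE_P(\hat f)=\frac1N\sum_i\E\|\hat f^{(i)}(X_i)-f^*(X_i)\|^2$, so Minkowski's inequality gives, for any random $h\in\cH$,
\begin{equation}\label{Eloo}
\cE_P(\hat f)^{1/2}\le\left(\E\|h-f^*\|_N^2\right)^{1/2}+\Big(\frac1N\sum_{i=1}^N\E\|\hat f^{(i)}(X_i)-h(X_i)\|^2\Big)^{1/2}.
\end{equation}
We also write $Z_i=S_{X_i}^*\varepsilon_i$ and
\[\tilde T=\frac1n\sum_{i=1}^NA_{X_i},\qquad \tilde\Psi=\Psi_\lambda(\tilde T),\qquad \tilde f=(\tilde T+\lambda)^{-1}\frac1n\sum_{i=1}^NS_{X_i}^*Y_i.\]
These sums have $N$ terms but are divided by $n$. The following is the leave-one-out argument of \cite{Zhang}, with Lemma \ref{Lv} in place of the bound $B$.

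\begin{lemma}\label{Lridge}
For all $P\in\cP(M,C)$ and $\lambda,\eta>0$,
\begin{enumerate}[(i)]
\item $\displaystyle \E\|\tilde f-f^*\|_N^2\le\frac{\lambda C}4+\frac{\E\langle Z_1,\tilde\Psi Z_1\rangle}{n\lambda}$, where $\displaystyle\E\langle Z_1,\tilde\Psi Z_1\rangle\le Mv(\eta)\left(\frac14+\frac\lambda\eta\right)$;
\item $\displaystyle\cE_P(\hat f_{n,\lambda})^{1/2}\le\big(\E\|\tilde f-f^*\|_N^2\big)^{1/2}+\sqrt M\,\Gamma(\lambda)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(i)]
\item We have $\|f\|_N^2=\frac nN\langle f,\tilde Tf\rangle$ and
\begin{equation}\label{Edecomp}
\tilde f-f^*=-\lambda(\tilde T+\lambda)^{-1}f^*+(\tilde T+\lambda)^{-1}\frac1n\sum_{i=1}^NZ_i.
\end{equation}
Given the inputs, the $Z_i$ are independent and centred. Hence
\[\E\|\tilde f-f^*\|_N^2=\frac{n\lambda}N\E\langle f^*,\tilde\Psi f^*\rangle+\frac1{n\lambda}\E\langle Z_1,\tilde\Psi Z_1\rangle.\]
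Now use $\tilde\Psi\preceq1/4$ and Lemma \ref{Lv}(iii).
\item Subtracting the two normal equations gives
\[\hat f^{(i)}_{n,\lambda}-\tilde f=\tfrac1n\big(\tilde T-\tfrac1nA_{X_i}+\lambda\big)^{-1}S_{X_i}^*\big(\tilde f(X_i)-Y_i\big).\]
By Lemma \ref{Lv}(iii), its value at $X_i$ has norm at most $\frac{\Gamma(\lambda)}n\|\tilde f(X_i)-Y_i\|$. Comparing the regularised empirical risk of its minimiser $\tilde f$ with that of $0$ gives $\sum_i\|\tilde f(X_i)-Y_i\|^2\le\sum_i\|Y_i\|^2$. Apply \eqref{Eloo} with $h=\tilde f$.\qedhere
\end{enumerate}
\end{proof}

\section{Minimax Rates}

In this section we show that $\cM_n$ is of the order
\[\frac Mn\sqrt{\Gamma(\mu)}=\sqrt{\frac{v(\mu)MC}n}.\]
Proposition \ref{Plower} gives the lower bound, using inputs supported on two points. Proposition \ref{Pupper} shows that no other input distribution is substantially harder, and Theorem \ref{Tminimax} combines the two.

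\begin{proposition}[Lower Bound]\label{Plower}
$\cM_n\ge\frac1{100}\frac Mn\sqrt{\Gamma(\mu)}$.
\end{proposition}
\begin{proof}
Put $\delta=\sqrt{M/n}$. Since $\mu\le B$, we have $\Gamma(\mu)\ge1/2$. By Lemma \ref{Lv}(i), there are $g\in\cH$ and $x,x'\in\cX$ with
\[\|g(x')\|^2+\mu\|g\|_\cH^2=\delta^2,\qquad\|g(x)\|^2=\gamma\delta^2,\qquad\gamma\ge\Gamma(\mu)/2\ge1/4.\]
In particular $\|g\|_\cH^2\le C$. Let $X=x$ with probability $1/(2\sqrt\gamma)$, and $X=x'$ otherwise. Then
\[m:=\E\|g(X)\|\le\tfrac32\delta,\qquad\|g\|_2^2\ge\tfrac12\sqrt\gamma\,\delta^2.\]
Let $s(X)=(m\|g(X)\|/M)^{1/2}$. Assumption \ref{An} gives $s(X)^2\le\frac32\sqrt{BC/(nM)}\le\frac32$. So for $\theta\in\{0,\frac23\}$ there is a random sign $\xi$ with $\E[\xi\mid X]=\theta s(X)$. Set $Y=\xi g(X)/s(X)$, with $Y=0$ where $g(X)=0$, and call the resulting law $P_\theta$. Then $\E[Y\mid X]=\theta g(X)$ and $\E\|Y\|^2=M$, so $P_\theta\in\cP(M,C)$. Moreover,
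\[\mathrm{KL}(P_{2/3}^{\otimes n}\,\|\,P_0^{\otimes n})\le n\chi^2(P_{2/3}\,\|\,P_0)=\frac{4n}9\E s(X)^2=\frac{4nm^2}{9M}\le1.\]
Lemma \ref{Llecam} now gives
\[\cM_n\ge\frac{1-2^{-1/2}}9\|g\|_2^2\ge\frac{1-2^{-1/2}}{18\sqrt2}\sqrt{\Gamma(\mu)}\,\delta^2,\]
and the constant exceeds $1/100$.
\end{proof}

Only the total second moment is bounded, so the noise can concentrate wherever an estimator is most sensitive. We therefore look for an unbiased linear estimator that is not too sensitive to any one observation.

\begin{lemma}\label{Lharmonic}
Let $F_1,\dots,F_N$ be bounded operators from $\cH$ to a Hilbert space $\mathcal Z$. Suppose that each $F_i^*F_i$ is invertible, and that $F_i^*F_i\preceq\kappa^2F_j^*F_j$ for all $i,j$. Then there are operators $W_j:\mathcal Z\to\cH$, which are permuted when the $F_j$ are, such that
\begin{enumerate}[(i)]
\item $\frac1N\sum_jW_jF_j=1$;
\item $\frac1N\sum_i\|F_iW_jz\|^2\le(\frac\kappa4+1)\|z\|^2$ for all $j$ and all $z\in\mathcal Z$;
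\item $\|F_jW_j\|\le\kappa$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the harmonic mean $Q$ and positive operators $G_i$ and $\bar G$ by
\[Q=\Big(\frac1N\sum_j(F_j^*F_j)^{-1}\Big)^{-1},\qquad G_i=\big(Q^{-1/2}F_i^*F_iQ^{-1/2}\big)^{1/2},\qquad\bar G=\frac1N\sum_iG_i.\]
Inversion reverses the operator order, so $(F_j^*F_j)^{-1}\preceq\kappa^2(F_i^*F_i)^{-1}$. Averaging over $j$ and inverting again gives $F_i^*F_i\preceq\kappa^2Q$. Thus
\[G_i\preceq\kappa,\qquad\frac1N\sum_iG_i^{-2}=1.\]
For real $0<t\le\kappa$,
\[t-1+\frac{t^{-2}-1}2=\frac{(t-1)^2(2t+1)}{2t^2}\ge\frac{(t-1)^2}\kappa.\]
Apply this to each $G_i$ and average. The terms $G_i^{-2}-1$ cancel, leaving $\frac1N\sum_i(G_i-1)^2\preceq\kappa(\bar G-1)$. Hence $\bar G\succeq1$ and
\begin{equation}\label{Ekant}
\frac1N\sum_iG_i^2\preceq(\kappa+2)\bar G-(\kappa+1)\preceq\frac{(\kappa+2)^2}{4(\kappa+1)}\bar G^2\preceq\left(\frac\kappa4+1\right)\bar G^2,
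\end{equation}
where the middle step completes a square in the single operator $\bar G$.

The operators $U_i=F_iQ^{-1/2}G_i^{-1}$ are isometries, and $F_i=U_iG_iQ^{1/2}$. Put $W_j=Q^{-1/2}\bar G^{-1}U_j^*$. Then $W_jF_j=Q^{-1/2}\bar G^{-1}G_jQ^{1/2}$, which gives (i). Also $F_iW_j=U_iG_i\bar G^{-1}U_j^*$, so (ii) follows from \eqref{Ekant}, and (iii) from $G_j\preceq\kappa$ and $\bar G\succeq1$.
\end{proof}

We now define the estimator. Given the sample and a query point $x$, put $X_N=x$ and
\[F_i:\cH\to\cY\oplus\cH,\qquad F_if=\big(f(X_i),\sqrt\mu f\big),\qquad i=1,\dots,N.\]
Then $F_i^*F_i=A_{X_i}+\mu$, so by Lemma \ref{Lv}(i), Lemma \ref{Lharmonic} applies with $\kappa=\sqrt{1+\Gamma(\mu)}$. Set
\[\check f(x)=\frac1N\sum_{j=1}^nS_xW_j(Y_j,0).\]
The weights depend on $x$, and the only tuning parameter is $\mu$.

\begin{proposition}[Upper Bound]\label{Pupper}
For every $P\in\cP(M,C)$,
\[\cE_P(\check f)\le\frac Mn\left(\sqrt{\frac\kappa2+2}+\frac\kappa{\sqrt n}\right)^2.\]
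\end{proposition}
\begin{proof}
Compute the $W_j$ from $N$ i.i.d.\ inputs, and let $h=\frac1N\sum_{j=1}^NW_j(Y_j,0)$. By Lemma \ref{Lharmonic}(i),
\[h-f^*=\frac1N\sum_{j=1}^NW_j(\varepsilon_j,0)-\frac1N\sum_{j=1}^NW_j(0,\sqrt\mu f^*).\]
Given the inputs, the terms of the first sum are independent and centred, and the second sum is fixed. Lemma \ref{Lharmonic}(ii) gives $\|W_jz\|_N^2\le(\frac\kappa4+1)\|z\|^2$. Using orthogonality for the first sum and the triangle inequality for the second,
\[\E\|h-f^*\|_N^2\le\left(\frac\kappa4+1\right)\left(\frac MN+\mu C\right)\le\left(\frac\kappa2+2\right)\frac Mn.\]
By the permutation property, $\check f^{(i)}(X_i)=h(X_i)-\frac1NS_{X_i}W_i(Y_i,0)$. The last term has norm at most $\kappa\|Y_i\|/n$ by Lemma \ref{Lharmonic}(iii). Apply \eqref{Eloo}.
\end{proof}

\begin{remark}
Least-squares weights only guarantee the factor $\kappa^2$ in Lemma \ref{Lharmonic}(ii). For scalars, Kantorovich's inequality gives $(\kappa+1)^2/(4\kappa)$ by normalising with the smallest of the numbers. Operators need not have a minimum, and we use their harmonic mean, a multiple of the parallel sum of \cite{AD}, instead. Normalising the regressors is familiar from bounded-influence regression \cite{KW}. Adding the query point with a zero label comes from online regression \cite{AW,Vovk}, and is used for expected risk in \cite{FW}.
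\end{remark}

\begin{theorem}[Minimax Risk]\label{Tminimax}
For every kernel satisfying Assumption \ref{Akernel} and every $n$ satisfying Assumption \ref{An},
\[\frac1{100}\sqrt{\frac{v(\mu)MC}n}\le\cM_n\le14\sqrt{\frac{v(\mu)MC}n},\qquad\mu=\frac M{nC}.\]
If $\Gamma$ is unbounded, then $14$ can be replaced by $\frac12+o(1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{Plower}. Put $\ell=\sqrt{\Gamma(\mu)}$. By Lemma \ref{Lv}(ii) and Assumption \ref{An}, $\frac12\le\ell^2\le nBC/M\le n^2$. Hence $\kappa^2\le3\ell^2$, so that $\frac\kappa2+2\le4\ell$ and $\kappa^2/n\le3\ell$. Proposition \ref{Pupper} gives $\cM_n\le(2+\sqrt3)^2\ell M/n\le14\ell M/n$. If $\Gamma$ is unbounded, then $\ell\to\infty$ while $\ell=O(\sqrt n)$, so $\frac\kappa2+2\sim\frac\ell2$ and $\kappa^2/n=o(\ell)$.
\end{proof}

\subsection{Uniform Rates of Ridge Regression}

We next determine $\cR_n$. Lemma \ref{Lridge} supplies the upper bound, and two input points again suffice for the lower bound. When $X$ takes two values $x\ne x'$, let $\hat p$ be the fraction of the $n$ inputs equal to $x$, so that $T_n=\hat pA_x+(1-\hat p)A_{x'}$. Let $\bar f=(T_n+\lambda)^{-1}T_nf^*$ be the mean of $\hat f_{n,\lambda}$ given the inputs.

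\begin{proposition}\label{Pridgelower}
Let $n\ge2$ and $\lambda>0$.
\begin{enumerate}[(i)]
\item Suppose $\gamma:=\|g(x)\|^2/(\|g(x')\|^2+\lambda\|g\|_\cH^2)>2$ for some $g$, $x$ and $x'$. Let $X=x$ with probability $p=\frac1n+\frac1\gamma$, and $X=x'$ otherwise. If $\|f^*\|_\cH^2\le C$ and $M':=M-\|f^*\|_2^2\ge0$, then
\[\cR_n(\lambda)\ge p\,\E\|\bar f(x)-f^*(x)\|^2+\frac{M'}{4np}.\]
In particular, if $\Gamma(\lambda)>2$, then $\cR_n(\lambda)\ge\frac M4\big(1+n/\Gamma(\lambda)\big)^{-1}$.
\item If $0<\eta\le M/C$ and $\Gamma(\eta)>\max\{1,8\Gamma(\lambda)\}$, then $\cR_n(\lambda)\ge\eta C/8$.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}[(i)]
\item Note that $\gamma>2$ forces $x\ne x'$. Let $y=g(x)/\|g(x)\|$ and $Y=f^*(X)+\sqrt{M'/p}\,\xi\mathbf 1_{X=x}\,y$, with an independent uniform sign $\xi$. This law lies in $\cP(M,C)$. Given the inputs, $\langle y,\hat f_{n,\lambda}(x)\rangle$ has variance $M'\hat pq^2/(np)$, where $q=\langle y,S_x(T_n+\lambda)^{-1}S_x^*y\rangle$. By the Cauchy--Schwarz inequality,
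\[\|g(x)\|^2=\langle S_x^*y,g\rangle^2\le q\,\langle g,(T_n+\lambda)g\rangle\le q\,(\hat p+1/\gamma)\|g(x)\|^2.\]
So $q^2\ge\phi(\hat p)$ for the convex decreasing function $\phi(t)=(t+1/\gamma)^{-2}$. By symmetry and Jensen's inequality,
\[\E[\hat p\,\phi(\hat p)]=p\,\E[\phi(\hat p)\mid X_1=x]\ge p\,\phi\left(p+\tfrac1n\right)=\frac1{4p}.\]
The risk is at least $p$ times the mean squared error at $x$, which proves the inequality. For the last claim, take $f^*=0$ and let $\gamma\to\Gamma(\lambda)$.
\item Choose $f^*$, $x$ and $x'$ with $\|f^*(x')\|^2+\eta\|f^*\|_\cH^2=\eta C/2$ and $\|f^*(x)\|^2=\gamma\eta C/2$, where $\gamma>\max\{1,8\Gamma(\lambda)\}$. Let $X=x$ with probability $1/\gamma$ and $X=x'$ otherwise, and let $Y=f^*(X)$. Then $\E\|Y\|^2\le\eta C\le M$, so the law lies in $\cP(M,C)$, and $\hat f_{n,\lambda}=\bar f$. By Lemma \ref{Lv}(iii),
\[\E\|\bar f(x)\|^2\le\Gamma(\lambda)\E\langle\bar f,(T_n+\lambda)\bar f\rangle\le\Gamma(\lambda)\E\langle f^*,T_nf^*\rangle\le\Gamma(\lambda)\eta C\le\tfrac14\|f^*(x)\|^2.\]
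Hence the risk is at least $\|f^*(x)\|^2/(4\gamma)=\eta C/8$.\qedhere
\end{enumerate}
\end{proof}

By Lemma \ref{Lv}(ii), $\lambda/\Gamma(\lambda)$ increases continuously and strictly from $0$ to $\infty$. So there is a unique $\lambda_n>0$ with $\lambda_n=\mu\Gamma(\lambda_n)$, that is, $\lambda_n^2=\mu v(\lambda_n)$.

\begin{theorem}[Risk of Ridge Regression]\label{Tridge}
\[\frac1{2300}\sqrt{\frac{v(\lambda_n)MC}n}\le\cR_n\le5\sqrt{\frac{v(\lambda_n)MC}n}.\]
\end{theorem}
\begin{proof}
Write $\Gamma_n=\Gamma(\lambda_n)$. The square root in the statement equals $r:=C\lambda_n=M\Gamma_n/n$. By Assumption \ref{An}, $r\le M$, so $\Gamma_n\le n$. Lemma \ref{Lridge} with $\lambda=\eta=\lambda_n$ gives $\cR_n\le(\sqrt{3r/2}+r/\sqrt M)^2\le5r$.

If $\Gamma_n\le16$, Proposition \ref{Plower} gives $\cR_n\ge\cM_n\ge M/(100\sqrt2\,n)\ge r/2300$. Suppose $\Gamma_n>16$, so that $n>16$, and take any $\lambda>0$. If $\Gamma(\lambda)<\Gamma_n/8$, Proposition \ref{Pridgelower}(ii) with $\eta=\lambda_n$ gives $\cR_n(\lambda)\ge r/8$. Otherwise $\Gamma(\lambda)>2$, and Proposition \ref{Pridgelower}(i) gives $\cR_n(\lambda)\ge\frac M4(1+8n/\Gamma_n)^{-1}\ge r/36$.
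\end{proof}

\begin{corollary}\label{Cdichotomy}
Suppose that $\dim\cY<\infty$, or that $K=k\,\Id$ for a scalar kernel $k$. Then either $\cM_n\asymp\cR_n\asymp n^{-1/2}$ or $\cM_n\asymp\cR_n\asymp n^{-1}$. The first case holds whenever some non-zero $f\in\cH$ vanishes at a point.
\end{corollary}
\begin{proof}
By Theorems \ref{Tminimax} and \ref{Tridge}, it suffices to show that $\beta>0$ or $\Gamma$ is bounded. The kernels $k\,\Id$ and $k$ have the same function $v$, so we may assume $\dim\cY<\infty$. If $f\ne0$ vanishes at a point, Lemma \ref{Lv}(i) gives $\beta\ge\sup_x\|f(x)\|^2/\|f\|_\cH^2>0$. Otherwise every $S_x$ is injective. Then $\cH$ is finite-dimensional, and $\sup_x\|f(x)\|\ge c\|f\|_\cH$ for some $c>0$ and all $f$. Let $c'$ be the infimum of $\|f(x')\|$ over all $x'$ and all unit vectors $f$. If $c'=0$ then $\beta\ge c^2$, and if $c'>0$ then $\Gamma\le B/c'^2$.
\end{proof}

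Thus even affine regression on $[0,1]$ has minimax rate $n^{-1/2}$ over $\cP(M,C)$. This does not conflict with the faster rates in \cite{CDV,Li,Meunier}, whose conditional moment bounds prevent the noise from concentrating on a rare input.

In infinite dimensions, both the dichotomy and the optimality of ridge regression fail. Take $0<\alpha<1$, $\cX=[\alpha,1]$ and $\cY=L^2(\mathbb R)$. Let $\cH$ consist of the solutions $f(x)=e^{x\Delta}u$ of the heat equation, with $\|f\|_\cH=\|u\|_{L^2}$, so that $K(x,x')=e^{(x+x')\Delta}$ and $B=1$. The data are noisy snapshots of a solution at random times. By Lemma \ref{Lv}(i) and the Fourier transform, for $\lambda\le(1-\alpha)/\alpha$,
\[\Gamma(\lambda)=\sup_{x,x',\omega}\frac{e^{-2x\omega^2}}{e^{-2x'\omega^2}+\lambda}=\sup_{0<z\le1}\frac{z^\alpha}{z+\lambda}=\alpha^\alpha(1-\alpha)^{1-\alpha}\lambda^{\alpha-1}.\]
Theorems \ref{Tminimax} and \ref{Tridge} give
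\[\cM_n\asymp n^{-\frac{1+\alpha}2},\qquad\cR_n\asymp n^{-\frac1{2-\alpha}}.\]
Since $(1+\alpha)(2-\alpha)>2$, ridge regression loses a power of $n$ for every $\alpha\in(0,1)$.

\section{Sharp Constants}

Throughout this section we assume $\beta>0$, so that $\cM_n$ and $\cR_n$ are both of order $n^{-1/2}$. Proposition \ref{Pconstant} finds the constant of ridge regression. Proposition \ref{Pnoncompact} gives two non-compact settings in which it cannot be improved, and Proposition \ref{Pcompact} shows that compactness always allows an improvement.

\begin{proposition}[Constant of Ridge Regression]\label{Pconstant}
$\sqrt n\,\cR_n\to\frac12\sqrt{\beta MC}$, and this limit is attained with $\lambda=\sqrt{\beta M/(nC)}$.
\end{proposition}
\begin{proof}
For this $\lambda$ and $\eta=\sqrt\lambda$, the bound in Lemma \ref{Lridge}(i) is $(\frac12+o(1))\sqrt{\beta MC/n}$, and the last term in Lemma \ref{Lridge}(ii) is $O(n^{-1/2})$. This proves the upper bound.

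For the lower bound, take any sequence $\lambda=\lambda(n)$ and any subsequence along which $\sqrt n\lambda\to c\in[0,\infty]$. Recall that $\beta/\lambda\le\Gamma(\lambda)\le B/\lambda$. If $c=0$, the last claim of Proposition \ref{Pridgelower}(i) gives $\sqrt n\,\cR_n(\lambda)\to\infty$. If $c=\infty$, the same follows from Proposition \ref{Pridgelower}(ii) with $\eta=t/\sqrt n$ and $t$ arbitrarily large.

Suppose $0<c<\infty$. Lemma \ref{Lv}(i), used at the parameter $n^{-4}$, provides $g$, $x$ and $x'$, depending on $n$, with
\[\|g\|_\cH\le1,\qquad\|g(x')\|\le n^{-2},\qquad\|g(x)\|^2\to\beta.\]
Apply Proposition \ref{Pridgelower}(i) with $f^*=\sqrt Cg$. Since $\|g(x)\|^2/(\lambda+n^{-4})\le\gamma\le\Gamma(\lambda)$, we have $\gamma\sim\Gamma(\lambda)\sim\beta/\lambda$. So $p\sim\lambda/\beta$ and $M'\to M$. As $np\to\infty$, we also have $\hat p\,\Gamma(\lambda)\to1$ in probability. Next,
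\[T_n+\lambda\succeq\hat pA_x+(1-\hat p)(A_{x'}+\lambda)\succeq\Big(\hat p+\frac{1-\hat p}{\Gamma(\lambda)}\Big)A_x.\]
Since $T_nf^*=\hat pS_x^*f^*(x)+(1-\hat p)S_{x'}^*f^*(x')$, it follows from \eqref{Eequiv} that
\[\|\bar f(x)\|\le\frac{\hat p\,\Gamma(\lambda)}{\hat p\,\Gamma(\lambda)+1-\hat p}\|f^*(x)\|+\frac B\lambda\|f^*(x')\|.\]
The right side tends to $\frac12\sqrt{\beta C}$ in probability, while $\|f^*(x)\|\to\sqrt{\beta C}$. By Fatou's lemma, $\liminf\E\|\bar f(x)-f^*(x)\|^2\ge\beta C/4$. Therefore
\[\liminf\sqrt n\,\cR_n(\lambda)\ge\frac{cC}4+\frac{\beta M}{4c}\ge\frac12\sqrt{\beta MC}.\qedhere\]
\end{proof}

If $K=k\,\Id$ and $k(x,x)=1$ for all $x$, then \eqref{Ev} gives $\beta=1-\inf_{x,x'}k(x,x')^2$.

\begin{proposition}[Non-Compact Case]\label{Pnoncompact}
Let $K=k\,\Id$ with $k(x,x)=1$ for all $x$. Suppose that
\begin{enumerate}[(a)]
\item $\dim\cY=\infty$, or
\item for every $d\in\mathbb N$ and $b<1$, there are $d+1$ points whose Gram matrix under $k$ is $\succeq b$.
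\end{enumerate}
Then $\sqrt n\,\cM_n\to\frac12\sqrt{\beta MC}$.
\end{proposition}
\begin{proof}
The upper bound follows from Proposition \ref{Pconstant}. Fix $0<b<\beta$ and $d\in\mathbb N$. We construct a point $x'$, points $x_1,\dots,x_d\ne x'$, unit vectors $y_1,\dots,y_d$ with $y_i\perp y_j$ whenever $i\ne j$ and $x_i=x_j$, and functions $f_\theta\in\cH$, $\theta\in\mathbb R^d$, such that
\[\|f_\theta\|_\cH^2\le|\theta|^2/b,\qquad f_\theta(x)=\sum_{j:\,x_j=x}\theta_jy_j\quad\text{for }x\in\{x',x_1,\dots,x_d\}.\]
In case (a), choose $x_1=\dots=x_d$ and $x'$ with $1-k(x_1,x')^2>b$, choose orthonormal $y_j$, and set
\[f_\theta=\frac{k(\cdot,x_1)-k(x_1,x')k(\cdot,x')}{1-k(x_1,x')^2}\sum_j\theta_jy_j.\]
In case (b), use the given points, let all $y_j$ equal one unit vector $y$, and let $f_\theta$ be $y$ times the minimum-norm interpolant of the values $0,\theta_1,\dots,\theta_d$.

Put $r^2=bC$, $p=\sqrt{M/n}/r$ and $\sigma^2=(M-pr^2)/(pd)$, with $n$ large. Let $P_X$ give mass $p$ to each distinct point among the $x_j$, and the remaining mass to $x'$. Let
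\[Y=\sum_{j:\,x_j=X}(\theta_j+\sigma\xi_j)y_j,\]
with independent standard normal $\xi_j$. For $|\theta|\le r$, this law lies in $\cP(M,C)$, because $\E\|Y\|^2=p|\theta|^2+pd\sigma^2\le M$. The Fisher information of the sample has trace $ndp/\sigma^2$, which tends to $d^2/r^2$. Any estimator satisfies $\|\hat f-f_\theta\|_2^2\ge p|\hat\theta-\theta|^2$, where $\hat\theta_j=\langle\hat f(x_j),y_j\rangle$.

For $a\ge2$, take the prior density $q(\theta)\propto(1-|\theta|^2/r^2)_+^a$. Under it, $u=|\theta|^2/r^2$ has the $\mathrm{Beta}(d/2,a+1)$ distribution, so
\[\int\frac{|\nabla q|^2}q=\frac{4a^2}{r^2}\E\frac u{(1-u)^2}=\frac a{a-1}\cdot\frac{d(d+2a)}{r^2}.\]
Lemma \ref{Lvantrees} gives
\[\liminf_{n\to\infty}\sqrt n\,\cM_n\ge\frac{\sqrt{bMC}}{1+\frac a{a-1}\left(1+\frac{2a}d\right)}.\]
Let $d\to\infty$, then $a\to\infty$, then $b\to\beta$.
\end{proof}

\begin{proposition}[Compact Case]\label{Pcompact}
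If $\{S_x^*y:x\in\cX,\ \|y\|\le1\}$ is relatively compact in $\cH$, then
\[\limsup_{n\to\infty}\sqrt n\,\cM_n<\tfrac12\sqrt{\beta MC}.\]
\end{proposition}
\begin{proof}
We project a ridge estimator onto the ball $\{\|f\|_\cH^2\le C\}$. If this gained nothing, the noise in some direction would have a bounded, non-constant, infinitely divisible limit.

\emph{Step 1: the estimator.} Let $\lambda=\sqrt{\beta M/(nC)}$ and $\rho=\lambda n^{-1/4}$. Let $\Pi$ be the metric projection onto the ball in the Hilbert norm $|f|^2=\langle f,(\tilde T+\rho)f\rangle$. Given a query point $x$, put $(X_N,Y_N)=(x,0)$, compute $\tilde f$, and predict $(\Pi\tilde f)(x)$. Call this estimator $\hat f$.

From now on, $\tilde f$ is computed from $N$ i.i.d.\ pairs. Replacing $Y_i$ by $0$ changes it by $\frac1n(\tilde T+\lambda)^{-1}S_{X_i}^*Y_i$, whose squared $|\cdot|$-norm is at most $B\|Y_i\|^2/(n^2\lambda)$. Since $\Pi$ is $1$-Lipschitz and $\|f(x)\|^2\le B|f|^2/\rho$,
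\[\E\|\hat f^{(i)}(X_i)-(\Pi\tilde f)(X_i)\|^2\le\frac{B^2M}{n^2\lambda\rho}=O(n^{-3/4}).\]
As $f^*$ lies in the ball, $|\Pi\tilde f-f^*|^2\le|\tilde f-f^*|^2-|\tilde f-\Pi\tilde f|^2$. By \eqref{Edecomp},
\[\rho\,\E\|\tilde f-f^*\|_\cH^2\le\rho\Big(C+\frac{NBM}{n^2\lambda^2}\Big)=O(n^{-3/4}).\]
So \eqref{Eloo} with $h=\Pi\tilde f$ and Lemma \ref{Lridge}(i) give, uniformly over $\cP(M,C)$,
\[\cE_P(\hat f)\le\frac{\lambda C}4+\frac{\E\langle Z_1,\tilde\Psi Z_1\rangle}{n\lambda}-\frac nN\E|\tilde f-\Pi\tilde f|^2+o(n^{-1/2}),\qquad\E\langle Z_1,\tilde\Psi Z_1\rangle\le\frac{\beta M}4+o(1).\]
The first two terms of the risk bound add up to at most $(\frac12+o(1))\sqrt{\beta MC/n}$. If the proposition is false, there are therefore laws $P_n\in\cP(M,C)$ such that, along a subsequence,
\begin{equation}\label{Econtra}
\E\langle Z_1,\tilde\Psi Z_1\rangle\to\frac{\beta M}4,\qquad\E|\tilde f-\Pi\tilde f|^2=o(\lambda).
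\end{equation}

\emph{Step 2: passing to the population operator.} Let $T=\E A_X$ under $P_n$, and put $\Psi=\Psi_\lambda(T)$, $D=\lambda(T+\lambda)^{-1}$ and $\tilde D=\lambda(\tilde T+\lambda)^{-1}$. Then
\[\tilde D-D=(\tilde T+\lambda)^{-1}(T-\tilde T)D,\qquad\tilde T-T=\frac1nA_{X_1}+\frac1n\sum_{i=2}^N(A_{X_i}-T).\]
Let $e\in\cH$ be a function of $(X_1,Y_1)$, and write $\E_1$ for expectation given this pair. Since $A_x^2\preceq BA_x$ and $DTD\preceq\lambda/4$,
\[\E_1\|(\tilde D-D)e\|_\cH^2\le\epsilon_n^2\|e\|_\cH^2,\qquad\epsilon_n^2:=\frac{B^2}{n^2\lambda^2}+\frac B{4n\lambda}\to0.\]
From $\Psi=D-D^2$ we get $\tilde\Psi-\Psi=(1-\tilde D)(\tilde D-D)-(\tilde D-D)D$, and hence
\begin{equation}\label{Epsi}
\E_1\|(\tilde\Psi-\Psi)e\|_\cH^2\le4\epsilon_n^2\|e\|_\cH^2.
\end{equation}
Taking $e=Z_1$, and using $\E\|Z_1\|_\cH^2\le BM$ and \eqref{Econtra}, we obtain $\E\langle Z_1,\Psi Z_1\rangle\to\beta M/4$.

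\emph{Step 3: one direction carries noise.} By compactness, there is a finite-rank orthogonal projection $J$, independent of $n$, with $\|(1-J)S_x^*\|\le\beta/(2\sqrt B)$ for all $x$. Then $\E\langle(1-J)Z_1,\Psi Z_1\rangle\le\beta M/8$, so $\liminf\E\langle Z_1,J\Psi Z_1\rangle\ge\beta M/8$. By the Cauchy--Schwarz inequality, $\liminf\E\|J\Psi Z_1\|_\cH^2>0$. We can thus choose a deterministic unit vector $e=e_n$, from an orthonormal basis of the range of $J$, with $\liminf\E\langle Z_1,\Psi e\rangle^2>0$. Define
\[\zeta_n=\frac1{n\lambda}\sum_{i=1}^N\langle Z_i,\Psi e\rangle,\qquad\tilde\zeta_n=\frac1{n\lambda}\sum_{i=1}^N\langle Z_i,\tilde\Psi e\rangle.\]
Since $n\lambda^2$ is constant, $\zeta_n$ is a sum of centred i.i.d.\ variables with $\liminf\operatorname{Var}\zeta_n>0$. The $Z_i$ are independent and centred given the inputs, so \eqref{Epsi} yields
\[\E(\tilde\zeta_n-\zeta_n)^2=\frac N{n^2\lambda^2}\E\langle Z_1,(\tilde\Psi-\Psi)e\rangle^2\le\frac{4NBM\epsilon_n^2}{n^2\lambda^2}\to0.\]

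\emph{Step 4: the contradiction.} Let $w=(1-\tilde D)e=\tilde T(\tilde T+\lambda)^{-1}e$. Then $\|w\|_\cH\le1$, and $|\langle f,w\rangle|\le|f|/(2\sqrt\lambda)$ for all $f\in\cH$. By \eqref{Edecomp}, $\langle\tilde f,w\rangle=\langle(1-\tilde D)f^*,w\rangle+\tilde\zeta_n$. Both $(1-\tilde D)f^*$ and $\Pi\tilde f$ lie in the ball, so
\[|\tilde\zeta_n|\le2\sqrt C+\frac{|\tilde f-\Pi\tilde f|}{2\sqrt\lambda}.\]
By \eqref{Econtra} and Step 3, $\E(|\zeta_n|-2\sqrt C)_+^2\to0$. Hence the $\zeta_n^2$ are uniformly integrable, and a further subsequence of $\zeta_n$ converges in law to a variable that is bounded by $2\sqrt C$ and has positive variance. This contradicts Lemma \ref{Linfdiv}.
\end{proof}

\begin{remark}
Both mechanisms have classical counterparts for Gaussian noise. Linear shrinkage becomes exactly minimax when the hardest subproblem has growing dimension \cite{Pinsker}, and it can be improved for a bounded one-dimensional mean \cite{DLM}. Proposition \ref{Pcompact} obtains an improvement uniformly over all input distributions and all square-integrable noise. We do not determine the exact minimax constant in that case, or when $\beta=0$.
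\end{remark}

\begin{theorem}[Exact Minimaxity]\label{Tsharp}
Let $\cX\subseteq\mathbb R^m$ contain at least two points, and let $K(x,x')=\psi(x-x')\,\Id$, where $\psi$ is real, continuous and positive definite, vanishes at infinity and has $\psi(0)=1$. Then $\beta=1-\inf_{x,x'\in\cX}\psi(x-x')^2>0$ and $\cR_n\sim\frac12\sqrt{\beta MC/n}$. Moreover,
\[\cR_n/\cM_n\to1\quad\Longleftrightarrow\quad\cX\text{ is unbounded or }\dim\cY=\infty.\]
\end{theorem}
\begin{proof}
If $|\psi(z)|=1$ for some $z\ne0$, then equality in the Cauchy--Schwarz inequality gives $\psi(\cdot+z)=\pm\psi$, and $\psi$ cannot vanish at infinity. So $\beta>0$, and Proposition \ref{Pconstant} applies. If $\dim\cY=\infty$, use Proposition \ref{Pnoncompact}(a). If $\cX$ is unbounded, widely separated points have a Gram matrix arbitrarily close to the identity, so Proposition \ref{Pnoncompact}(b) applies. In the remaining case, $(x,y)\mapsto S_x^*y$ is uniformly continuous on the totally bounded set $\cX\times\{\|y\|\le1\}$. Its image is then relatively compact, and Proposition \ref{Pcompact} gives $\liminf\cR_n/\cM_n>1$.
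\end{proof}

\begin{thebibliography}{99}
\bibitem{AD} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. \emph{Journal of Mathematical Analysis and Applications}, 26, 1969.
\bibitem{AW} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem{CDV} A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.
\bibitem{CDT} C.~Carmeli, E.~De Vito and A.~Toigo. Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. \emph{Analysis and Applications}, 4, 2006.
\bibitem{DLM} D.~L. Donoho, R.~C. Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Annals of Statistics}, 18, 1990.
\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Volume II, second edition. Wiley, 1971.
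\bibitem{FW} J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64, 2002.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{KW} W.~S. Krasker and R.~E. Welsch. Efficient bounded-influence regression estimation. \emph{Journal of the American Statistical Association}, 77, 1982.
\bibitem{Li} Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem{Meunier} D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton and Z.~Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778, 2024.
\bibitem{PM} J.~Park and K.~Muandet. Regularised least-squares regression with infinite-dimensional output space. arXiv:2010.10973, 2020.
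\bibitem{Pinsker} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 1980.
\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\bibitem{YS} J.-Q. Yang and L.~Shi. A kernel-based stochastic approximation framework for nonlinear operator learning. arXiv:2509.11070, 2025.
\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15, 2003.
\end{thebibliography}

\appendix
\section{Information Inequalities and Infinitely Divisible Laws}

The proofs rely on the following three standard results.

\begin{lemma}[Le Cam's two-point bound; {\cite[Chapter 2]{Tsybakov}}]\label{Llecam}
Let $Q_0$ and $Q_1$ be probability measures with $\mathrm{KL}(Q_1\,\|\,Q_0)\le1$, and let $h_0$ and $h_1$ belong to a Hilbert space. Every statistic $\hat h$ with values in that space satisfies
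\[\max_{j=0,1}\E_{Q_j}\|\hat h-h_j\|^2\ge\tfrac14\big(1-2^{-1/2}\big)\|h_0-h_1\|^2.\]
\end{lemma}
This form follows from $\|\hat h-h_0\|^2+\|\hat h-h_1\|^2\ge\frac12\|h_0-h_1\|^2$ and Pinsker's inequality, which gives $\int\min(dQ_0,dQ_1)\ge1-2^{-1/2}$.

\begin{lemma}[van Trees inequality; \cite{GL}]\label{Lvantrees}
Consider a model with positive densities that are smooth in $\theta\in\mathbb R^d$, whose score is centred and whose Fisher information has constant finite trace $I$. Let $q$ be a continuously differentiable, compactly supported probability density with $I(q):=\int|\nabla q|^2/q<\infty$. Then every estimator satisfies
\[\int\E_\theta|\hat\theta-\theta|^2\,q(\theta)\,d\theta\ge\frac{d^2}{I+I(q)}.\]
\end{lemma}

\begin{lemma}[{\cite[Sections VI.3, IX.5 and XVII.1]{Feller}}]\label{Linfdiv}
Suppose that $\zeta_j$ is a sum of $N_j$ i.i.d.\ real random variables, whose law may depend on $j$, and that $N_j\to\infty$. If $\zeta_j$ converges in law, then the limit is infinitely divisible. A bounded infinitely divisible random variable is constant.
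\end{lemma}

\end{document}
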